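# On the Law of Gradient Starvation in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A frequent feature can stop a neural network from learning a rarer one that is just as informative. This effect, called gradient starvation, has mostly been quantified for two competing features, whereas real data have a long tail of them. We study infinitely many, possibly dependent, features with Zipf frequencies $j^{-a}$, and ReLU networks of any depth that learn their two classes in independent modes. We determine the logit of every feature at every late time of gradient flow, up to constant factors. A phase transition occurs at $a=1$. Below it, only $(\log t)^{1/(1-a)}$ features are learnt by time $t$. Above it, starvation is reversed and frequent features speed up rare ones. For $a\ge1$ we obtain scaling laws whose exponent improves with each layer, and which no initialization of a network of the same depth can beat. Below the transition, the hinge loss starves strictly more than the cross-entropy. Finally, for networks with a linear path to the output, we prove a form of Occam's razor from any initialization.

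## 1 Introduction

An example usually carries many clues to its label, and a few of them suffice to classify it. Once a network has found those few, the example produces almost no gradient and its other clues go unused. How much of the available information does training then extract? The answer matters whenever the common clues may be missing at test time.

Tachet des Combes et al. (2018) named this effect *gradient starvation*. They considered a class with two features, one always present and one present with probability $\lambda$, and bounded the logit of the second by $\lambda$ times the logit of the first. They proposed that starvation acts as an Occam's razor. They also observed, on classes made of one point, that depth and the hinge loss both accelerate training, and they left richer classes open.

The later theory of implicit bias does not settle these matters, because the maximum-margin classifier ignores frequencies. If each of finitely many informative features occurs alone with positive probability, that classifier gives all of them the same weight. One has to follow the trajectory itself. We do so for classes with infinitely many features, and ask:

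<p align="center"><i>Which features has a deep network learnt at time t?<br>How do its depth and its loss change the answer?<br>Does starvation depend on a special initialization?</i></p>

**The starvation law** Features are learnt behind a front that moves down the frequency ranking. We locate the front and find all the logits on both sides of it. In a network of depth $N\ge2$, the first-layer weights of the $j$-th feature stop growing at size $j^{-(N-1)/(2N)}$, whatever the Zipf exponent.

**Phase diagram** For $a<1$, the $j$-th feature is learnt at time $\exp(\Theta(j^{1-a}))$, against $j^a$ if it were alone. For $a>1$, it is learnt sooner than if it were alone. At $a=1$ either can happen, and we find the threshold.

**Depth** For $a\ge1$, the decay of the loss that we obtain is the fastest possible at the given depth. A network with $N+1$ layers thus attains a scaling exponent that no ReLU network with $N$ layers attains.

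**Hinge loss** For $a<1$, the hinge loss learns fewer features than the cross-entropy by a factor of at least $(\log t)^2$. A linear classifier trained with it only ever learns finitely many.

**Occam's razor** The exact law assumes that the classes use separate neurons, which we derive from Gaussian initialization for one hidden layer. With a linear path to the output, a weaker law holds from every initialization: if $m$ features explain the data, the weights travel a distance $O(\sqrt m\log^{3/2}t)$.

## 2 Setup and notations

An example is a vector $x$ with entries in $\{0,1\}$, indicating which features are present, and a label $y=\pm1$. The class distributions are $D_+$ and $D_-$, and $e_j$ is the example containing only feature $j$. A feature is *exclusive* if it occurs in only one class. The classifier is the ReLU network
$$f(x)=W_N\big(W_{N-1}\cdots(W_1x)_+\cdots\big)_+ ,$$
with finite hidden widths. The case $N=1$ is a linear classifier.

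The weights $\theta$ follow the gradient flow of $\mathcal L=\mathbb E\,\ell(yf(x))$. Here $\ell$ is the cross-entropy $\log(1+e^{-u})$ or the hinge loss $(1-u)_+$. We write $\psi=-\ell'\in[0,1]$. At the kink of the hinge, $\psi$ may take any value in $[0,1]$, and our results hold for every resulting solution. Since $f(0)=0$, we measure progress by the excess loss $\mathcal E=\mathbb E[\ell(yf(x))\mathbf 1_{x\ne0}]$.

In Sections 3 to 5 we assume:

> **(H1)** All features are exclusive. Those of $D_+$ are numbered $j=1,2,\dots$, and there are $a>1/2$ and $K\ge2$ such that, under $D_+$,
> $$K^{-1}j^{-a}\le\mathbb P(x_j=1\mid x_i,\ i\ne j)\le\min(Kj^{-a},\,1-K^{-1}).$$
> The same holds for $D_-$, with its own exponent.

This covers independent Zipf features, and any dependence that changes the odds of a feature by a bounded factor. The condition $a>1/2$ is what gives the gradient a finite norm.

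We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when both $A\lesssim B$ and $B\lesssim A$. Unless stated otherwise, constants may depend on the distribution, the architecture and the initialization. They never depend on $j$ or $t$.

Let $A_k$ be the event that no feature $j\le k$ is present, and let $q_k$ be its probability under $D_+$. The bounds in (H1) remain true when conditioning on only some of the other features. Revealing the features one at a time therefore gives, under $D_+$ and for any $b_j\ge0$,
$$\mathbb E\,e^{-\sum_jb_jx_j}\le\exp\Big(-K^{-1}\sum_jj^{-a}(1-e^{-b_j})\Big),\qquad \log\frac{q_i}{q_k}\asymp\sum_{i<j\le k}j^{-a}.\tag{1}$$
In particular $q_{2k}\asymp q_k$ when $a\ge1$. When $a>1$, we also have $q_k\asymp1$ and $\mathbb P(x=e_j)\asymp j^{-a}$.

## 3 Starvation for binary cross-entropy

### 3.1 Independent modes

We use a deep version of the initialization of Tachet des Combes et al. (2018).

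> **(H2)** Each hidden layer is split into two nonempty groups, one per class. Initially, weights between hidden neurons are positive within a class and nonpositive across classes. Output weights have the sign of their class. The weights leaving feature $j$ are at most $Kj^{-a}$ in absolute value. Those going to the other class are nonpositive. Those going to its own class are nonnegative and within a factor $K$ of one another.

A neuron with zero input counts as active on its own class only, so $W_1=0$ is allowed. The layers need not be balanced, and the upper layers need not be small. In Sections 3 and 5, expectations and losses refer to $D_+$. The other class is symmetric.

**Lemma 3.1.** *Under (H1-2), the two classes are trained independently. On $D_+$ the output is $U=\sum_j\beta_jx_j$, where each $\beta_j=f(e_j)\ge0$ is nondecreasing in time. Let $v_j$ be the sum of the weights from feature $j$ to the neurons of its class, and let $g_j=\mathbb E[x_j\psi(U)]$. After rescaling time by the probability of the class, there is a continuous nondecreasing function $\rho(t)$ such that*
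$$v_j'=\rho g_j,\qquad \beta_j\asymp\rho v_j,\qquad \rho\asymp(1+\|v\|_2)^{N-1}.\tag{2}$$

The proof is in Appendix A.1. The function $\rho$ is the gain of the upper layers. For $N=1$, we have $\rho=1$ and $v=\beta$.

Fix any threshold $b_0>0$. We say that feature $j$ is *learnt* when $\beta_j\ge b_0$, that is, when the network classifies it with a prescribed confidence in the absence of all other features. We let $n(t)$ be the number of learnt features.

### 3.2 The starvation law

**Theorem 3.2.** *Assume (H1-2), let $N\ge2$, and train with the cross-entropy. Put $\gamma=\frac{N-1}{2N}$. There is an increasing function $k=k(t)\to\infty$ such that, for all large $t$ and all $j$,*
$$\beta_j\asymp\begin{cases}(k/j)^{\gamma}&j\le k,\\ (k/j)^{a}&j\ge k,\end{cases}\qquad\text{and}\qquad v_j\asymp j^{-\gamma}\ \text{ for }j\le k.\tag{3}$$
*In particular $n(t)\asymp k$. The front and the loss satisfy*
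$$\begin{aligned}t&\asymp k^{a-1+1/N}/q_k,&\qquad \mathcal E&\asymp k^{1-a}q_k&&\text{if }a\ge1,\\ \log t&\asymp k^{1-a},& \mathcal E&=t^{-1+o(1)}&&\text{if }a<1.\end{aligned}\tag{4}$$

The difficulty is a feedback loop. The gain decides when each feature stops receiving gradient, and the weights of all the features decide the gain. The next lemma resolves this loop. It has a parameter $s\in[0,1/2)$, which is $0$ here and will be positive for the hinge loss. Define
$$G=\mathbb E\psi(U),\quad \tau=1+\int_0^t\rho G,\quad k=(\rho\tau)^{1/(a-s)},\quad \gamma=\frac12-\frac{1-2s}{2N}.\tag{5}$$

**Lemma 3.3.** *Suppose that $\gamma>0$, that $k\to\infty$, and that $v_j>0$ and $g_j\lesssim j^{-a}G$ for $t>0$. Suppose also that for some $c>0$ and all large $t$:*

*(a) $g_j\gtrsim j^{-a}G$ whenever $\beta_j\le ck^{-s}$;*

*(b) $g_j\lesssim j^{-a}G\exp(-ck^s\beta_j)$ for all $j$.*

*Then, for all large $t$,*
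$$\rho\asymp k^{\gamma-s},\qquad\tau\asymp k^{a-\gamma},\qquad v_j\asymp j^{-\gamma}\min(1,k/j)^{a-\gamma}.$$

*Proof.* *Step 1: ahead of the front.* Integrating $v_j'\lesssim j^{-a}\tau'$ gives, at all times,
$$v_j\lesssim j^{-a}\tau,\qquad\beta_j\lesssim(k/j)^ak^{-s}.\tag{6}$$
Take $M$ large. If $j\ge Mk$, the condition in (a) holds now, and it held at all earlier times because $k$ is nondecreasing. Moreover $\tau\to\infty$, since otherwise $\|v\|$, $\rho$ and $k$ would be bounded. Integrating (a) gives, for large $t$,
$$v_j\asymp j^{-a}\tau\qquad(j\ge Mk).\tag{7}$$
This step does not use (b).

*Step 2: a lower bound on the gain.* By (7), $\|v\|^2\gtrsim\tau^2k^{1-2a}=k^{1-2s}/\rho^2$. With (2), this yields $(1+\|v\|)^{2N}\gtrsim k^{1-2s}$. Since $\gamma-s=(1-2s)\frac{N-1}{2N}$, we obtain
$$\rho\gtrsim k^{\gamma-s},\qquad\tau\lesssim k^{a-\gamma}.\tag{8}$$

*Step 3: behind the front.* Let (b) and (8) hold for $k\ge k_0$, and put $j_*=\max(j,k_0)$. As long as $k\le j_*$, (6) and (8) give $v_j\lesssim j^{-\gamma}$.

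Now consider the period in which $2^ij_*\le k\le2^{i+1}j_*$. Whenever $v_j\ge j^{-\gamma}$, we have $k^s\beta_j\gtrsim k^\gamma j^{-\gamma}\ge2^{i\gamma}$. By (b) and (8), the growth of $v_j$ at such times of the period is at most
$$Cj^{-a}(2^{i+1}j_*)^{a-\gamma}\exp(-c'2^{i\gamma}).$$
The sum over $i\ge0$ is $O(j^{-\gamma})$. Hence $v_j\lesssim j^{-\gamma}$ at all times.

*Step 4: closing the loop.* Use Step 3 for $j\le k$, and (6) and (8) for $j>k$. As $\gamma<1/2$, we get $\|v\|^2\lesssim k^{1-2\gamma}=k^{(1-2s)/N}$. Thus $\rho\lesssim k^{\gamma-s}$, and both bounds in (8) are tight.

The claim on $v_j$ now follows from (7) when $j\ge Mk$. For large $j<Mk$, apply (7) at the earlier time when the front was at $j/M$. This gives $v_j\gtrsim j^{-\gamma}$, which persists. The finitely many remaining $v_j$ are positive and nondecreasing. ∎

*Proof of Theorem 3.2.* *The logits.* For $u\ge0$ we have $\psi(u)\asymp\ell(u)\asymp e^{-u}$. Let $U_j=U-\beta_jx_j$. By (H1),
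$$\mathbb Ee^{-U_j}\ge\mathbb Ee^{-U}\ge\mathbb E[(1-x_j)e^{-U_j}]\ge K^{-1}\mathbb Ee^{-U_j}.$$
Conditioning on the other features therefore gives
$$g_j\asymp j^{-a}e^{-\beta_j}\,\mathbb Ee^{-U_j}\asymp j^{-a}e^{-\beta_j}G.\tag{9}$$
Take $s=0$. If $k$ were bounded, (6) would bound $\mathbb EU$, so $G$ would stay away from zero and $\tau$ would diverge. Hence $k\to\infty$. Lemma 3.3 applies and gives (3).

*The residual $G$.* By (3), $\mathbb E[U\mid A_k]\lesssim k^a\sum_{j>k}j^{-2a}\lesssim k^{1-a}$. Jensen's inequality yields
$$G\gtrsim q_k\exp(-Ck^{1-a}).$$
If $a<1$, we apply (1) with $\beta_j\gtrsim1$ for $j\le k$, and conclude that $\log(1/G)\asymp k^{1-a}$.

If $a\ge1$, note that switching on feature $j$ multiplies the probability of a configuration of the first $k$ features by at most $K^2j^{-a}$. Summing over these configurations,
$$\mathbb Ee^{-U}\le q_k\prod_{j\le k}\big(1+K^2j^{-a}e^{-\beta_j}\big).$$
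By (3), $\sum_{j\le k}j^{-a}e^{-\beta_j}\lesssim k^{1-a}\le1$. Hence $G\asymp q_k$.

*The time.* We have $dt=d\tau/(\rho G)$, with $\tau\asymp k^{a-\gamma}$ and $\rho\asymp k^\gamma$. For a large constant $M$, the function $\tau$ increases by $\asymp k^{a-\gamma}$ while the front moves from $k/M$ to $k$. This move therefore takes time $\asymp k^{a-2\gamma}/q_k$ if $a\ge1$, and time $\exp(\Theta(k^{1-a}))$ if $a<1$. In the first case $a-2\gamma=a-1+1/N>0$. Summing over the geometric scales below $k$ gives the stated time in both cases.

*The loss.* If $a\le1$, then $x\ne0$ almost surely and $\mathcal E\asymp G$. This settles $a=1$.

If $a>1$, then $\mathcal E\lesssim\sum_jg_j\lesssim k^{1-a}$ by (9). The examples $e_j$ with $j>k$ give the matching lower bound.

If $a<1$, then $tG\le\int_0^tG\lesssim\tau$, because $G$ is nonincreasing. Conversely, the gradient of each layer has norm $\lesssim\rho\|g\|\lesssim\rho\mathcal E$. So $-\mathcal E'\lesssim\rho^2\mathcal E^2$ and $1/\mathcal E\lesssim\rho^2t$. Both $\tau$ and $\rho$ are bounded by powers of $\log t$. ∎

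For $N=1$, (9) integrates directly to $e^{\beta_j}-1\asymp(k/j)^a$, with $k=\tau^{1/a}$. The rest of the proof is unchanged, so $n(t)\asymp k$ and (4) hold in that case too.

**Interpretation** Let $\pi_j\asymp j^{-a}q_j$ be the probability that $j$ is the *highest-ranked* feature of an example. For $a\ge1$ and large $j$, feature $j$ is learnt at time
$$t_j\asymp\frac1{j^{1-1/N}\,\pi_j}.$$
Starvation replaces the frequency of the feature by $\pi_j$: an occurrence only counts when no more frequent feature accompanies it. Depth works in the opposite direction. The features already learnt have enlarged the upper layers, which speeds up the next one by the factor $j^{1-1/N}$.

For $N\ge2$, each first-layer weight converges to a finite limit. The logit of a learnt feature diverges only because the layers above it do.

### 3.3 Phase diagram

If the other features were deleted from the data, (2) shows that feature $j$ would be learnt at time $\asymp j^a$. We call $t_j/j^a$ its *delay*.

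For $a=1$, suppose that $q_k\asymp k^{-\kappa}$. This holds for independent features with frequencies $\kappa/(j+\kappa)$, so $\kappa>0$ measures the redundancy of the data. For $a>1$, set $\kappa=a-1$. Theorem 3.2 then reads as follows.

**Corollary 3.4.** *Under (H1-2) and the cross-entropy, up to constant factors:*

| Zipf exponent | Features learnt | Excess loss | Delay of feature $j$ |
|---|---|---|---|
| $1/2<a<1$ | $(\log t)^{1/(1-a)}$ | $t^{-1+o(1)}$ | $\exp(\Theta(j^{1-a}))$ |
| $a=1$ | $t^{N/(N\kappa+1)}$ | $t^{-N\kappa/(N\kappa+1)}$ | $j^{\kappa-1+1/N}$ |
| $a>1$ | $t^{N/(N\kappa+1)}$ | $t^{-N\kappa/(N\kappa+1)}$ | $j^{-1+1/N}$ |

The delay diverges exactly when $a<1$, or when $a=1$ and $\kappa>1-1/N$. At the classical Zipf exponent $a=1$, the *prefactor* of the frequencies sets the *exponent* of the scaling law. The phase in which the loss falls fastest is also the one in which the fewest features are learnt.

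### 3.4 Relaxing Assumption (H2)

With one hidden layer, independent modes arise on their own. Keep the first $d$ features of each class. Fix nonzero initial output weights, with both signs present, and draw the entries of $W_1$ independently from $\mathcal N(0,1/d)$.

**Proposition 3.5.** *Assume (H1), let $N=2$, and train with the cross-entropy. For every $t$ and $j$, the logit $f_t(e_j)$ converges in probability, as $d\to\infty$, to that of the (H2) solution with $W_1(0)=0$ and neurons grouped by the sign of their output weight.*

The proof is in Appendix A.2.

## 4 The role of depth

The exponent $\chi_N=N\kappa/(N\kappa+1)$ of Corollary 3.4 increases strictly with $N$. We now show that width and initialization cannot replace the missing layers. The only property of gradient flow that we use is the energy inequality
$$\int_{t_1}^{t_2}\|\theta'\|^2\le\mathcal E(t_1)-\mathcal E(t_2).$$

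**Theorem 4.1.** *Let both classes satisfy (H1) with $a\ge1$ and the same $\kappa$. Train a ReLU network of depth $N$ with the cross-entropy, from any square-summable initialization. Every trajectory satisfying the energy inequality has*
$$\limsup_{t\to\infty}\ t^{\chi_N}\mathcal E(t)\ge c,$$
*where $c>0$ depends on neither the widths nor the initialization.*

*Proof.* Let $I_j=\|W_1e_j\|\prod_{l\ge2}\|W_l\|$. Then $|f(x)|\le\sum_jI_jx_j$ and $\sum_jI_j^2\le\|\theta\|^{2N}$. Take any positive integer $k\ge\|\theta\|^{2N}$.

If $a=1$, the Cauchy–Schwarz inequality gives, under $D_+$,
$$\mathbb E[\,|f|\mid A_k]\le K\sqrt k\,\Big(\sum_{j>k}j^{-2}\Big)^{1/2}\le K.$$
Hence $\mathcal E\gtrsim q_k\ell(K)$ by Jensen's inequality. If $a>1$, at least $k$ indices $j\in(k,3k]$ have $I_j\le1$, and each corresponding example $e_j$ contributes $\gtrsim k^{-a}$ to the loss. In both cases $\mathcal E\gtrsim k^{-\kappa}$, with a constant that depends only on the data.

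Suppose that $\mathcal E(t)\le\varepsilon t^{-\chi_N}$ for all large $t$. The distance travelled during $[t,2t]$ is at most $\sqrt{t\mathcal E(t)}$. Summing over dyadic intervals gives $\|\theta_t\|^2\le C\varepsilon t^{1-\chi_N}$ for large $t$, where $C$ depends only on $\chi_N$. Since $N\kappa(1-\chi_N)=\chi_N$, we get $\mathcal E(t)\gtrsim\varepsilon^{-N\kappa}t^{-\chi_N}$. Therefore $\varepsilon^{1+N\kappa}\gtrsim1$. ∎

Together with Corollary 3.4, this identifies $\chi_N$ as the best scaling exponent that gradient flow can achieve at depth $N$.

## 5 On the hinge loss

The hinge loss is satisfied once the features of an example add up to $1$. When examples contain many features, each feature only needs to supply a small share.

**Theorem 5.1.** *Assume (H1-2) with $1/2<a<1$, let $N\ge1$, and train with the hinge loss. Put $\gamma=\frac{N+1-2a}{2N}$. There is $k\asymp(\log t)^{1/(1-a)}$ such that, for all large $t$ and all $j$,*
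$$\beta_j\asymp k^{a-1}\begin{cases}(k/j)^\gamma&j\le k,\\(k/j)^a&j\ge k.\end{cases}$$
*For $N\ge2$, it follows that $n(t)\asymp(\log t)^{1/(1-a)-1/\gamma}$. For $N=1$, it follows that $\sup_t\beta_j\asymp j^{a-1}$, so only finitely many features are ever learnt, although the loss tends to zero.*

The proof is in Appendix B. The updates now come from the rare event $U\le1$, and (9) is no longer available. We show that the probability of this event reacts to shifts of $U$ on the scale $k^{a-1}$, and then apply Lemma 3.3 with $s=1-a$.

**Interpretation** Take $a=3/4$ and one hidden layer. If each feature were trained alone, $t^{4/3}$ of them would be learnt by time $t$. Trained together, $(\log t)^4$ are learnt with the cross-entropy and $(\log t)^{4/3}$ with the hinge loss.

## 6 Occam's razor

We now drop (H1) and (H2). The dictionary is finite but of any size, and the distribution is arbitrary. It may, for instance, be a training set. We train with the cross-entropy a model with a linear path to the output,
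$$f(x)=w\cdot x+z\cdot\phi_\vartheta(x),\qquad\theta=(w,z,\vartheta).$$
The network $\phi$ is any locally Lipschitz map that is definable in an o-minimal structure, which covers the usual architectures. The Clarke gradient flow then satisfies $\mathcal L'=-\|\theta'\|^2$ almost everywhere (Davis et al., 2020).

The *influence* of a feature is the largest change in $f$ caused by switching it on, over all inputs. We write $\omega_j$ for the vector of all weights leaving feature $j$.

**Theorem 6.1.** *Let $T\ge2$, let $\beta$ be any linear classifier, with loss $\mathcal L_\beta$, and put*
$$R^2=\log(1+T)\Big(\mathcal L(0)+\tfrac12\|w_0-\beta\|^2+\tfrac12\|z_0\|^2+T\mathcal L_\beta\Big).$$
*From any initialization, the trajectory has length at most $R$ on $[0,T]$.*

*Suppose moreover that $z\cdot\phi$ is a ReLU network of depth $N\ge2$, and let $Q=1+\|\theta_0\|+R$. Then at time $T$:*

*(i) at most $4Q^{2N}/\delta^2$ features have influence $\delta$ or more;*

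*(ii) if the odds of feature $j$, given the label and the other features, never exceed $\lambda$, and if $\delta_j:=2Q^{N-1}\|\omega_j(0)\|+4Q^{2N}\lambda\le1/2$, then its influence is at most $2\delta_j$.*

*Proof.* We first use the observation of Shamir (2018) that the loss is convex in $(w,z)$, however $\phi$ moves. With $u=yf(x)$,
$$\tfrac12\big(\|w-\beta\|^2+\|z\|^2\big)'=\mathbb E[\psi(u)(u-y\beta\cdot x)]\le\mathcal L_\beta-\mathcal L.$$
Hence $\mathcal L(0)+\int_0^T\mathcal L\le R^2/\log(1+T)$. By the Cauchy–Schwarz inequality and an integration by parts,
$$\Big(\int_0^T\|\theta'\|\Big)^2\le\log(1+T)\int_0^T(1+t)(-\mathcal L')\le\log(1+T)\Big(\mathcal L(0)+\int_0^T\mathcal L\Big)\le R^2.$$

Thus $\|\theta\|\le Q$ on $[0,T]$, and the influence of feature $j$ is at most $I_j=2Q^{N-1}\|\omega_j\|$. Since $\sum_jI_j^2\le4Q^{2N}$, claim (i) follows.

For (ii), switching off feature $j$ changes $\psi(u)$ by a factor of at most $e^{I_j}$. As $\psi\le\ell$, this gives $\mathbb E[x_j\psi(u)]\le\lambda e^{I_j}\mathcal L$. Also $\|\omega_j'\|\le2Q^{N-1}\mathbb E[x_j\psi(u)]$. Therefore
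$$-(e^{-I_j})'\le4Q^{2N-2}\lambda\mathcal L.$$
Using $\int_0^T\mathcal L\le Q^2$, we obtain $e^{-I_j(T)}\ge1-\delta_j$, so $I_j(T)\le2\delta_j$. ∎

**Interpretation** Suppose that all but a fraction $1/T$ of the examples contain one of $m$ exclusive features. Giving these features the weights $\pm\log T$ yields $T\mathcal L_\beta\le2$, and so $R=O(\sqrt m\log^{3/2}T)$. A short explanation of the data thus limits the movement of the whole network, whatever else the data contain.

For Zipf features with $a<1$, (1) allows $m=O((\log T)^{1/(1-a)})$. Only polylogarithmically many features then have a noticeable influence, from any initialization of bounded norm. Part (ii) carries the frequency bound of Tachet des Combes et al. (2018) over to this setting, at the cost of larger logarithmic factors.

## 7 Related work

The notion of starvation and the reduction to independent modes are due to Tachet des Combes et al. (2018). Pezeshki et al. (2021) formalized starvation for linearized networks and established it for two coupled features. Shah et al. (2020) and Qiu et al. (2024) study the competition between a simple feature and a complex one. Huang et al. (2026) study rare tasks that compete with frequent ones for limited width. In our setting width is no constraint, since one neuron per class and layer can represent every feature. To our knowledge, no earlier work gives matching upper and lower bounds for each of unboundedly many starving features.

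Soudry et al. (2018) and Lyu and Li (2020) describe the limit of training on a finite separable dataset. Phuong and Lampert (2021) and Min et al. (2025) show that shallow ReLU networks with small initialization devote separate neurons to orthogonally separable classes. Proposition 3.5 is in the same spirit. The balance identity in Appendix A.1 is from Du et al. (2018). The loss bound at the start of the proof of Theorem 6.1 is a continuous-time form of the argument of Shamir (2018). We add its consequences for the length of the trajectory and for individual features.

Zipf frequencies underlie several models of scaling laws (Hutter, 2021; Michaud et al., 2023; Kunstner and Bach, 2025), and Sous and Winer (2026) treat sparsely activated features. The mechanism studied here is different: one feature makes another unnecessary for classification, which produces the factor $q_k$ in (4). Bordelon et al. (2025) and Bordelon and Pehlevan (2025) found, by mean-field methods, that training several layers improves scaling exponents in linear regression. For $N=2$, our relation $\chi_2=2\chi_1/(1+\chi_1)$ has the same form as the one obtained in the former work.

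## 8 Discussion

Whether frequent features hinder rare ones depends on two competing effects. They remove the examples on which a rare feature would be needed, and they amplify the layers through which it is learnt. Theorem 3.2 measures both effects and shows that the balance tips at Zipf's exponent $a=1$.

The results have limits. The exact law is proved up to constant factors, and for $N\ge3$ it requires (H2). Theorems 4.1 and 6.1 hold from any initialization, but each bounds one side only, and the second needs a linear path. We do not know whether plain deep ReLU networks with Gaussian weights follow the exact law.

Our time is also that of gradient flow, which is not a count of samples or of steps. A stochastic method cannot learn a feature before seeing it, so the acceleration in Corollary 3.4 must require growing batches. Finding the law for small batches is a natural next step.

## Appendix A: Independent modes

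### A.1 Proof of Lemma 3.1

Suppose the signs are as in (H2), and take an example of $D_+$. By induction on the layers, the neurons of its class have nonnegative input and the others have nonpositive input. The example therefore updates only the weights within its class, and it increases them. The same holds for $D_-$, after changing the sign of its output weights. So the signs persist and the classes decouple.

Let $W_l$ now denote the block of class $+$ in layer $l$. Put
$$\alpha_l=W_{l+1}^T\cdots W_N^T,\qquad h_l=W_l\cdots W_1g,$$
with $\alpha_N=1$ and $h_0=g$. Then $\beta=W_1^T\alpha_1$ and $W_l'=\alpha_lh_{l-1}^T$. Let $\rho$ be the sum of the entries of $\alpha_1$. This gives $v'=\rho g$, and both $\rho$ and $\beta$ are nondecreasing.

For every $l$ we have $(\|W_l\|_F^2)'=2\mathbb E[U\psi(U)]\in[0,2]$. All the squared norms thus have the same increments, so
$$\|W_l\|_F\asymp1+\|W_1\|_F\asymp1+\|v\|\qquad(l\ge2).$$

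The incoming weights $p$ and outgoing weights $o$ of a neuron in hidden layer $l$ satisfy
$$p'=(o\cdot\alpha_{l+1})h_{l-1},\qquad o'=(p\cdot h_{l-1})\alpha_{l+1}.$$
This linear system has nonnegative coefficients and is the same for all neurons of the group. An entrywise inequality $(p,o)\le C(\tilde p,\tilde o)$ between two of them is therefore preserved. By (H2), it holds initially for some $C$.

It follows that, for $l\ge2$, every entry of $W_l$ is $\asymp\|W_l\|_F$. Every entry of $\alpha_1$ is then $\asymp(1+\|v\|)^{N-1}$, which proves (2). ∎

The bound on the norms and $g_j\le Kj^{-a}$ show that $\sup_jj^av_j$ is bounded on bounded time intervals. For the cross-entropy, the vector field is locally Lipschitz when the first layer carries the norm $\sup_jj^a\|W_1e_j\|$, because $\mathbb E[x_j\sum_ii^{-a}x_i]\lesssim j^{-a}$. The solution then exists for all time and is unique.

### A.2 Proof of Proposition 3.5

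Write $f(x)=\sum_iz_i(w_i\cdot x)_+$ and $\Delta_i=w_i-w_i(0)$. Let $\lambda_j$ be the frequency of feature $j$, and fix a bounded time interval.

*The signs persist.* The initial norm is bounded with probability tending to one, and $\|\theta\|^2$ grows at most linearly. So $z$ is bounded and $|\Delta_{ij}'|\lesssim\lambda_j$, uniformly in $d$. Since $a>1/2$,
$$\eta_d=\sum_{i,j}\lambda_j|w_{ij}(0)|\to0\quad\text{in probability}.$$
Both $\mathbb E|w_i(0)\cdot x|$ and $|w_i(0)\cdot\Delta_i|$ are $O(\eta_d)$. As $z_i^2-\|w_i\|^2$ is conserved, we get $z_i^2\ge z_i(0)^2-O(\eta_d)$, so $z_i$ keeps its sign.

Consider a neuron with $z_i>0$, the other case being symmetric. Its weights are nondecreasing on the features of $D_+$ and nonincreasing on those of $D_-$. In particular, it remains active on the set $S_i$ of examples of $D_+$ with $w_i(0)\cdot x>0$.

*The neuron starts to learn.* With probability tending to one, the $D_+$-probability of $\{w_i(0)\cdot x\ge0\}$ is bounded below. For $a>1$, this is because the event contains $x=0$.

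For $a\le1$, two independent examples almost surely share finitely many features, while their sizes diverge with $d$ by (1). Their cosine therefore tends to zero. The probability in question then has mean tending to $1/2$ and second moment tending to $1/4$, so it tends to $1/2$.

Let $j$ be the first feature of $D_+$ with $w_{ij}(0)>0$. Switching it on and using (H1) gives $\mathbb P(x_j=1,\ x\in S_i)\gtrsim j^{-a}$. Moreover $j\le J$ with probability $1-2^{-J}$.

*The limit.* It now suffices to treat a deterministic sequence of initializations with these properties, with $J$ fixed and $\eta_d\to0$. By the Arzelà–Ascoli theorem, $(z,\Delta)$ converges coordinatewise along a subsequence, on which we may take $j$ constant for each neuron. The bound $|\Delta_{ij}|\lesssim\lambda_j$ makes the inputs of the neurons converge in $L^1$.

Since $\mathbb E|f|$ is bounded, $\psi$ is bounded below outside a set of arbitrarily small probability. Hence the limit has $\Delta_{ij}(t)>0$ for all $t>0$, and the neuron is active on every example containing $j$. Every other feature of $D_+$ occurs together with $j$ with positive probability, so its limiting weight is also positive for all $t>0$.

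In the limit, the neuron is therefore active on all nonempty examples of $D_+$ and outputs zero on $D_-$. By dominated convergence, the within-class weights solve the equations of Appendix A.1 with $W_1(0)=0$. That solution is unique, which identifies the limit of every subsequence. ∎

## Appendix B: Hinge loss

We prove Theorem 5.1. Take $s=1-a$ in (5), which gives the stated value of $\gamma$. Let $F(u)=\mathbb P(U\le u)$. The conditioning used for (9) gives, for every $u$,
$$K^{-1}j^{-a}F(u-\beta_j)\le\mathbb P(x_j=1,\ U\le u)\le K^2j^{-a}F(u-\beta_j).\tag{10}$$
Whatever the value of $\psi$ at the kink, we have $\mathbb P(U<1)\le G\le F(1)$ and
$$j^{-a}F(1-b)\lesssim g_j\lesssim j^{-a}F(1-\beta_j)\qquad\text{for all }b>\beta_j.\tag{11}$$

**Step 1: a lower bound on $G$.** On a bounded time interval $\beta_j=O(j^{-a})$, so $\mathbb E[U\mid A_i]\to0$ as $i\to\infty$. Hence $F(1/2)>0$. By (11), a feature with $\beta_j=0$ has $g_j>0$, so all $\beta_j$ are positive for $t>0$. Then $F(1-\beta_j)\le G$, and (11) gives $g_j\lesssim j^{-a}G$. Thus (6) holds.

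By (6), $\mathbb E[U\mid A_{M_0k}]\lesssim M_0^{1-2a}$, and we choose the constant $M_0$ to make this expectation at most $1/2$. Markov's inequality and (1) give
$$G\ge\tfrac12q_{M_0k}\ge\exp(-Ck^s).\tag{12}$$
It follows that $k\to\infty$, since otherwise $\tau$ would diverge while $k$ stayed bounded.

**Step 2: condition (a).** Fix a large $t$ and write $k=k(t)$. Let $B$ be the set of integers in $(M_1k,2M_1k]$, and let $\mu=\sum_{i\in B}i^{-a}\asymp(M_1k)^s$. For $I\subset B$ with $|I|\ge|B|/2$, let $n_I=\sum_{i\in I}x_i$.

By (1) and Markov's inequality, $\mathbb P(n_I\le c\mu)\le e^{-c\mu}$, with $c$ independent of $M_1$. By (12), we can fix $M_1$ so that this is at most $G(t')/2$ for every $t'\le t$. At all these times,
$$\sum_{i\in I}g_i=\mathbb E[n_I\psi]\ge\tfrac12c\mu G.\tag{13}$$

Multiplying by $\rho$ and integrating gives $\sum_{i\in I}v_i(t)\gtrsim\mu\tau$. Apply this to the $\lceil|B|/2\rceil$ indices with the smallest $v_i(t)$. The median of the $v_i$ over $B$ is then $\gtrsim k^{-a}\tau$. So the $\lceil|B|/2\rceil$ indices with the largest $v_i(t)$ all satisfy $\beta_i\ge b:=c_1k^{-s}$, for a constant $c_1>0$.

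Now apply (13) at time $t$ to this second set of indices. With the upper bound in (11), we get $F(1-b)\gtrsim G$. The lower bound in (11) then gives $g_j\gtrsim j^{-a}G$ whenever $\beta_j<b$. This proves (a).

**Step 3: condition (b).** Equation (7) is now available, since its proof did not use (b). For large $j$, apply it at the time when the front is at $j/M$. This gives $\beta_j\gtrsim j^{a-1}$ from then on. Hence $j^{-a}\beta_j\gtrsim1/j$ for all large $j\le k$, and we can fix $\varepsilon>0$ such that, for large $t$,
$$\sum_{\varepsilon k\le j\le k}j^{-a}\beta_j\ge4K.\tag{14}$$
By (6), every $\beta_j$ in this sum is at most $\bar b:=C_\varepsilon k^{-s}$. For $u\le1$, (10) and (14) give
$$F(u)\ge\mathbb E[U\mathbf 1_{U\le u}]=\sum_j\beta_j\,\mathbb P(x_j=1,\ U\le u)\ge4F(u-\bar b).$$
Let $i$ be the largest integer with $i\bar b<\beta_j$. Iterating $i$ times,
$$F(1-\beta_j)\le4^{-i}\,\mathbb P(U<1)\le4^{1-\beta_j/\bar b}\,G.$$
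With (11), this proves (b). Lemma 3.3 and (2) now give the stated logits in terms of $k$.

**Step 4: the time.** Apply (1) to the features in (14), using $1-e^{-r}\ge r/2$ for $r\in[0,1]$. We obtain
$$G\le F(1)\le e^{1/\bar b}\,\mathbb Ee^{-U/\bar b}\le e^{1/\bar b-2/\bar b}.$$
Together with (12), this shows that $\log(1/G)\asymp k^{1-a}$. As in the proof of Theorem 3.2, integrating $dt=d\tau/(\rho G)$ gives $\log t\asymp k^{1-a}$. The hinge loss is at most $G$, so it tends to zero.

Finally, $\beta_j\asymp k^{\gamma-s}j^{-\gamma}$ for $j\le k$, while $\beta_j\lesssim k^{-s}$ for $j\ge k$. If $N\ge2$, then $\gamma>s$ and
$$n(t)\asymp k^{1-s/\gamma}\asymp(\log t)^{1/(1-a)-1/\gamma}.$$
If $N=1$, then $\gamma=s$, and $\beta_j\asymp j^{a-1}$ at all large times after the front has passed $j$. ∎
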